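# A dimension threshold for singular learning at polynomial sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Watanabe's formula $F(n)\sim\lambda\log n$ expresses the Bayesian free energy through the real log-canonical threshold $\lambda$, without saying how large the sample size $n$ must be. Vaintrob showed that for a cosine network with one input and $H$ hidden units learning zero, it takes hold only when $\log n\gtrsim\sqrt H\log H$. We show that the input dimension $d$ decides whether such a delay occurs. We consider bias-free two-layer cosine or tanh networks with one output, Gaussian inputs, a Gaussian readout prior, and hidden weights uniform in the unit ball. If $d$ is large and $d\ge(\log H)^{1+\eta}$, then with high probability a teacher of any width $r\le H$ drawn from the prior satisfies

$$\lambda=\frac{H+rd}{2},\qquad F(n)=\lambda\big(\log n+O_\eta(\log dH)\big)\quad\text{for all }n\ge1 .$$

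Thus Watanabe's formula holds, with its exact coefficient, at polynomial sample size. If $2\le d\le(\log H)^{1-\eta}$ and $r\le H^{o(1)}$, it fails at every polynomial sample size by a factor of at least $H^{1/2-o(1)}$. The positive result follows from a finite-sample formula for teachers with well-conditioned hidden weights, which also covers the empirical free energy. For the cosine network learning zero we obtain a joint law in $(d,H,n)$ with absolute constants. The proofs use no resolution of singularities.

## 1 Overview and results

The central result of singular learning theory (SLT) is Watanabe's expansion [18],

$$F(n)=\lambda\log n-(\mathfrak m-1)\log\log n+O(1).$$

Here $\lambda$ is the real log-canonical threshold (RLCT), $\mathfrak m$ is its multiplicity, and the $O(1)$ depends on the model. Vaintrob [14] showed that this dependence can be decisive. For a one-input cosine network of width $H$ learning zero, $\lambda\asymp\sqrt H$, whereas $F(n)$ is polylogarithmic in $H$ at polynomial $n$. He proposed that the RLCT is relevant at polynomial $n$ when the problem reduces to a finite-dimensional sector, and that analytic tails otherwise put it out of reach.

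We ask when the RLCT of the full analytic network does describe learning from polynomially many samples. Let $x\sim\mathcal N(0,\mathrm{Id}_d)$, and take a student and a teacher

$$f_\theta(x)=\sum_{i=1}^H a_i\varphi(w_i\cdot x),\qquad f_*(x)=\sum_{j=1}^r b_j\varphi(u_j\cdot x),\qquad 0\le r\le H,\quad |u_j|\le1 .$$

Under the prior $\mu$ all weights are independent, $a_i$ has density $e^{-a^2}/\sqrt\pi$, and $w_i$ is uniform in the unit ball. Put

$$K(\theta)=\|f_\theta-f_*\|_{L^2}^2,\qquad F(n)=-\log\int e^{-nK}\,d\mu .$$

The model of [14] is the case $d=1$, $r=0$, $\varphi=\cos$. We write $\mathcal F_n$ for the reduced free energy of $n$ noisy samples (Section 2). The activation $\varphi$ may be $\cos$, $\tanh$, or any function that is admissible in the sense of Definition 3.1.

**Theorem 1.1 (finite-sample Watanabe formula).** *Let $\varphi$ be admissible, and let $k\ge1$ be an integer with*

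$$20k\le d,\qquad \binom{d+k-1}{k}\ge 2H. \tag{1}$$

*Suppose that all $|b_j|\le\sqrt d$ and that the matrix $\big((u_i\cdot u_j)^k\big)_{i,j\le r}$ has all eigenvalues at least $1/\kappa$, where $\kappa\ge1$. Set*

$$D=H+rd,\qquad P=\kappa d^k,\qquad \Lambda(n)=\frac H2\log n+\frac d2\sum_{j=1}^r\log(1+nb_j^2).$$

*Then, with $C$ depending only on $\varphi$,*

$$|F(n)-\Lambda(n)|\le CD\log P\quad(n\ge1),\qquad \mathbb E\,|\mathcal F_n-\Lambda(n)|\le CD\log(P\log n)\quad(n\ge3).$$

*In particular, if all $b_j\neq0$, then $\lambda=D/2$ and $\mathfrak m=1$.*

The model has $H(d+1)$ parameters, but the error scales with the smaller number $D$. No lower bound on $|b_j|$ is assumed, so the formula is uniform as teacher neurons fade out and the singularity changes type. The order of the first error term is attained: for $H=r=k=b_1=|u_1|=1$, Jensen's inequality gives $F(d)=O(d)$, while $\Lambda(d)\ge\frac d2\log d$.

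The second result connects this regime to the one found in [14]. Put

$$L_n=\frac{\log n}{\log\log n},\qquad m(t)=\min\left\{\binom{d+\lceil t\rceil}{d},\;H^{d/(d+1)}\right\}.$$

**Theorem 1.2 (joint law).** *Let $\varphi=\cos$ and $f_*=0$. There are absolute constants $c,C,n_0>0$ such that for all $d,H\ge1$ and $n\ge\max(H,n_0)$,*

$$c\,m(cL_n)\log n\;\le\;F(n)\;\le\;C\,m(CL_n)\log n .$$

For $d=1$ this is the law of [14, Theorem 1.1]. The change between the two regimes occurs at $d=(\log H)^{1+o(1)}$.

**Theorem 1.3 (threshold).** *Fix $\eta>0$.*

*(a) Let $\varphi$ be admissible. There are $d_0$ and $C$, depending only on $\eta$ and $\varphi$, with the following property. Let $d\ge\max\big(d_0,(\log H)^{1+\eta}\big)$, and draw a teacher of any width $r\le H$ from the prior. With probability at least $1-4/d$, we have $\lambda=(H+rd)/2$ and*

$$|F(n)-\lambda\log n|\le C\lambda\log(dH)\qquad\text{for all }n\ge1 .$$

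*(b) Let $H\to\infty$, with arbitrary teachers such that $r$ and all $|b_j|$ are at most $H^{o(1)}$. Suppose that $\varphi=\cos$ and $1\le d\le(\log H)^{1+o(1)}$, or that $\varphi=\tanh$ and $2\le d\le(\log H)^{1-\eta}$. Then for each fixed $A$,*

$$F(n)\le H^{-1/2+o(1)}\,\lambda\log n\qquad\text{uniformly for }2\le n\le H^A .$$

In case (a), Watanabe's formula has relative error at most $\delta$ once $n\ge(dH)^{C/\delta}$. The width may be as large as $\exp(d^{1/(1+\eta)})$. For the zero target we also control the finite-temperature learning coefficient pointwise (Proposition 6.3).

### 1.1 Proof outline

The basic input (Section 4) concerns the vector of degree-$k$ monomials of a random weight, which is one row of a multivariate Vandermonde matrix. It lies within $\varepsilon$ of a given subspace of half the ambient dimension with probability at most $((Ck)^k\varepsilon)^{d/4k}$. When $d\ge20k$ the exponent is at least 5. Gram determinants of neurons then have bounded negative moments, so the collisions that dominate in one dimension are too rare to matter.

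Section 5 estimates the prior mass of $\{K\le\varepsilon^2\}$. Suppose that $s$ teacher neurons are large on the scale $\varepsilon$. We do not show that any student neuron is close to a teacher neuron. Instead, a Cauchy–Binet formula for the hyperdeterminant selects $s$ student neurons, the *leaders*, whose weighted Gram determinant is large. A rank comparison gives a constraint on the other $H-s$ neurons, of probability about $\varepsilon^{H-s}$. Given those neurons, a Jacobian estimate and Bézout's theorem bound the volume of the leaders by about $\varepsilon^{s(d+1)}$. Section 6 deduces the three theorems.

## 2 Bayesian learning and SLT

### 2.1 Free energy and the learning coefficient

Let $p_\theta(y\mid x)=\pi^{-1/2}e^{-(y-f_\theta(x))^2}$, and define $p_*$ in the same way from $f_*$. With this noise level, $K(\theta)$ is the Kullback–Leibler divergence from $p_*$ to $p_\theta$. For independent samples $(x_t,y_t)$ from the teacher, set

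$$\mathcal Z_n=\int\prod_{t\le n}\frac{p_\theta(y_t\mid x_t)}{p_*(y_t\mid x_t)}\,d\mu(\theta),\qquad \mathcal F_n=-\log\mathcal Z_n .$$

The mean $\mathbb E\mathcal F_n$ is the sum of the Bayes generalization errors at sample sizes $0,\dots,n-1$ [18]. Jensen's inequality gives $\mathbb E\mathcal F_n\le F(n)$, so Theorem 1.3(b) applies to $\mathbb E\mathcal F_n$ as well.

The RLCT and the finite-temperature learning coefficient are

$$\lambda=\sup\Big\{z:\int K^{-z}d\mu<\infty\Big\}=\liminf_{n\to\infty}\frac{F(n)}{\log n},\qquad \widehat\lambda(n)=\frac{\partial F(n)}{\partial\log n}.$$

Sampling methods estimate localized versions of $\widehat\lambda$ [13].

### 2.2 The algebraic endpoint

For tanh networks, $\lambda$ was computed for one input by Aoyagi and Watanabe [3], and for small widths by Aoyagi [2]. In general dimension, the upper bound $\lambda\le(H+rd)/2$ is known [1, 12]. So is the bound $\lambda=O(H^{d/(d+1)})$ for the zero target [17, 19]. These results concern $n\to\infty$ at fixed architecture.

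Non-asymptotic bounds in terms of the RLCT of a fixed model appear in [7, 16]. For regular models, the Laplace approximation has been justified in growing dimension [4]. We know of no earlier result for an overparameterized nonlinear network that gives the exact Watanabe term at a sample size polynomial in the width and dimension.

## 3 Model and reduction to tensors

### 3.1 Setting

Constants $c,C>0$ depend at most on $\varphi$, unless stated otherwise, and may change from line to line. Write $\psi_w(x)=\varphi(w\cdot x)$ and $w_i=\rho_i\omega_i$ with $|\omega_i|=1$. Under the prior, $a_i,\rho_i,\omega_i$ are independent. The radius has density $d\cdot\rho^{d-1}$ on $[0,1]$, so $\mathbb E\rho^{-t}=d/(d-t)$ for $t<d$.

Let $\mathrm{he}_\ell$ be the orthonormal Hermite polynomials, and put $c_\ell(\rho)=\mathbb E[\varphi(\rho g)\,\mathrm{he}_\ell(g)]$ with $g\sim\mathcal N(0,1)$.

**Definition 3.1.** A $C^1$ function $\varphi$ with $|\varphi|,|\varphi'|\le1$ is *admissible* if there is $B>0$ such that, either for all even $\ell\ge5$ or for all odd $\ell\ge5$,

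$$|c_\ell(\rho)|\ge\ell^{-B\ell}\rho^\ell,\qquad \big|(c_{\ell+2}/c_\ell)'(\rho)\big|\ge\ell^{-B\ell}\rho\qquad(0<\rho\le1).$$

Appendix A verifies this for $\cos$ and $\tanh$. We will use the elementary bounds

$$\|a\psi_w-b\psi_u\|\le|a-b|+|b||w-u|,\qquad \mathbb P(|w-u|\le t)\ge(t/2)^d\quad(|u|\le 1,\ t\le1). \tag{2}$$

### 3.2 Integrating out the readout weights

Let $Q_{ij}(w)=\langle\psi_{w_i},\psi_{w_j}\rangle$. As in [3, 14, 17], the integral over $a$ is Gaussian:

$$e^{-F(n)}=\mathbb E_w\Big[\det(\mathrm{Id}+nQ)^{-1/2}\,e^{-\min_a(|a|^2+nK(a,w))}\Big]. \tag{3}$$

For the zero target the exponential factor equals 1. We denote the free energy in that case by $F^0_H$. Thus $F\ge F_H^0$ for every teacher.

### 3.3 Hermite tensors

For unit vectors, $\langle\mathrm{he}_\ell(\omega\cdot x),\mathrm{he}_{\ell'}(\omega'\cdot x)\rangle=\delta_{\ell\ell'}(\omega\cdot\omega')^\ell$. With $\hat u_j=u_j/|u_j|$, this gives the decomposition familiar from tensor methods for learning networks [11]:

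$$K(\theta)=\sum_{\ell\ge0}\Big\|\sum_i a_ic_\ell(\rho_i)\,\omega_i^{\otimes\ell}-\sum_j b_jc_\ell(|u_j|)\,\hat u_j^{\otimes\ell}\Big\|^2 . \tag{4}$$

Tensors carry the Euclidean norm. The *degree-$k$ Gram determinant* of unit vectors $\omega_1,\dots,\omega_s$ is

$$\det\big((\omega_i\cdot\omega_j)^k\big)=\prod_i\delta_i^2,\qquad \delta_i=\operatorname{dist}\big(\omega_i^{\otimes k},\operatorname{span}\{\omega_j^{\otimes k}:j<i\}\big). \tag{5}$$

It lies in $[0,1]$ and cannot increase when a vector is added. Each $\delta_i$ is nondecreasing in $k$, as one sees by contracting a tensor factor with $\omega_i$. Hence the determinant is also nondecreasing in $k$.

## 4 A small-ball inequality for Vandermonde rows

Fix any $d,k\ge1$. Let $\mathcal A\subset\mathbb N^d$ be a set of $N$ multi-indices of degree at most $k$. Assume that $\mathcal A$ is invariant under permutations of the coordinates and contains all multi-indices of degree $k$. Put $\Phi(w)=(w^{\mathbf j})_{\mathbf j\in\mathcal A}$. Constants in this section are absolute.

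**Theorem 4.1.** *Let $w$ be uniform in the unit ball, and let $V\subset\mathbb R^{\mathcal A}$ be a subspace with $\dim V\le N/2$. Then for all $\varepsilon>0$,*

$$\mathbb P\big(\operatorname{dist}(\Phi(w),V)\le\varepsilon\big)\le\big((Ck)^k\varepsilon\big)^{d/4k}.$$

The Carbery–Wright inequality [8] gives only the exponent $1/k$. Related estimates that improve with the dimension are known for random tensors [6, 10]. We need a bound valid for all $\varepsilon$ and all ratios $k/d$. The proof passes to leading monomials, in the spirit of the inequalities between colength and log-canonical threshold in [9].

**Lemma 4.2.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with bounded density and bounded support, and let $\gamma_d$ be the standard Gaussian measure. Then*

$$\det\big(\mathbb E_\nu\Phi\Phi^T\big)^{1/N}\ge16^{-k}\exp\Big(-\frac{4k}{d}\,\mathrm{KL}(\nu\|\gamma_d)\Big).$$

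*Proof.* The density of $\gamma_1$ is at most $1/2$, so $\int|t-\zeta|^{-1/2}d\gamma_1(t)\le2$ for every $\zeta\in\mathbb C$. By the Gibbs variational inequality, a probability measure $\nu_1$ on $\mathbb R$ with bounded support satisfies

$$\int\log|t-\zeta|\,d\nu_1(t)\ge-2\,\mathrm{KL}(\nu_1\|\gamma_1)-\log4. \tag{6}$$

Let $z\sim\nu$. Let $k_i$ be the mean relative entropy, with respect to $\gamma_1$, of the law of $z_i$ given $z_1,\dots,z_{i-1}$. The chain rule gives $\sum_ik_i=\mathrm{KL}(\nu\|\gamma_d)$.

Order monomials lexicographically, comparing the exponent of $z_d$ first. Suppose that $p$ equals $z^{\mathbf j}$ plus lower terms. Then almost everywhere

$$p=q(z_1,\dots,z_{d-1})\prod_{l=1}^{j_d}(z_d-\zeta_l).$$

Here the roots $\zeta_l$ depend only on $z_1,\dots,z_{d-1}$, and $q$ is monic with leading exponent $(j_1,\dots,j_{d-1})$. Applying (6) conditionally and inducting on the number of variables gives

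$$\mathbb E_\nu\log|p|\ge-\sum_i j_i\,(2k_i+\log4).$$

By Gram–Schmidt, the determinant in the lemma equals $\prod_{\mathbf j\in\mathcal A}\mathbb E_\nu p_{\mathbf j}^2$, where $p_{\mathbf j}$ is $z^{\mathbf j}$ plus lower terms. Jensen's inequality gives $\log\mathbb E_\nu p_{\mathbf j}^2\ge2\mathbb E_\nu\log|p_{\mathbf j}|$. By symmetry, the average of $j_i$ over $\mathcal A$ is at most $k/d$ for each $i$. Averaging over $\mathbf j$ proves the lemma. □

*Proof of Theorem 4.1.* We may assume that $\varepsilon\le1$ and that the event has probability $p>0$. Let $\Gamma$ be the conditional mean of $\Phi(w)\Phi(w)^T$ on the event.

Let $R$ act as the identity on $V$ and as $\varepsilon^{-1}$ on $V^\perp$. Since $|\Phi(w)|^2\le\sum_{j\le k}|w|^{2j}\le k+1$, we have $\operatorname{tr}(R\Gamma R)\le k+2$. The arithmetic–geometric mean inequality gives

$$\varepsilon^{-1}(\det\Gamma)^{1/N}\le\det(R\Gamma R)^{1/N}\le\frac{k+2}{N}\le\frac{(k+2)\,k!}{d^k}.$$

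Let $\nu$ be the conditional law of $\sqrt d\,w$. The ball of radius $\sqrt d$ contains $[-1,1]^d$, so $\nu$ has density at most $2^{-d}/p$. On that ball $\gamma_d$ has density at least $(2\pi e)^{-d/2}$. Hence $\mathrm{KL}(\nu\|\gamma_d)\le\log(1/p)+d$. After undoing the scaling, Lemma 4.2 gives

$$(\det\Gamma)^{1/N}\ge(16e^4d)^{-k}\,p^{4k/d}.$$

Comparing the two displays proves the theorem. □

**Corollary 4.3.** *Assume (1), and let $V\subset(\mathbb R^d)^{\otimes k}$ be a subspace of dimension at most $H$. Then, with $\omega=w/|w|$,*

$$\mathbb E\operatorname{dist}(\omega^{\otimes k},V)^{-4}\le\mathbb E\operatorname{dist}(w^{\otimes k},V)^{-4}\le(Ck)^{4k}.$$

*Proof.* Let $\mathcal A$ consist of the multi-indices of degree exactly $k$. Then $\Phi(w)$ is a coordinate projection of $w^{\otimes k}$, and projections do not increase distances. The exponent in Theorem 4.1 is at least 5, and integrating the tail gives the bound. □

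## 5 The volume of the low-loss set

Throughout this section we assume the hypotheses of Theorem 1.1, and $\mathbb E$ denotes the prior expectation. Put

$$\mathcal V(\varepsilon)=\varepsilon^H\prod_{j=1}^r\min\big(1,\varepsilon/|b_j|\big)^d .$$

**Theorem 5.1.** *For every $\varepsilon>0$, we have $\mu(K\le\varepsilon^2)\le P^{CD}\,\mathcal V(\varepsilon)$.*

**Notation.** Let $\ell\in\{4k+1,4k+2\}$ have the parity given by Definition 3.1, and set $\tau=\ell^{-B\ell}$. Then $\ell\le6k\le0.3d$. Each of $2H$, $d$, $\kappa$ is at most $P$, and each of $d^\ell$, $\tau^{-1}$, $(Ck)^k$ is at most $P^C$. Define

$$\alpha_i=a_ic_\ell(\rho_i),\qquad\alpha_i'=a_ic_{\ell+2}(\rho_i),\qquad\beta_j=b_jc_\ell(|u_j|).$$

The conditioning hypothesis gives $|u_j|^{2k}\ge1/\kappa$, so

$$P^{-C}|b_j|\le|\beta_j|\le|b_j|. \tag{7}$$

By (4), on the event $\mathcal E=\{K\le\varepsilon^2\}$ we have

$$\Big\|\sum_i\alpha_i\omega_i^{\otimes\ell}-\sum_j\beta_j\hat u_j^{\otimes\ell}\Big\|\le\varepsilon, \tag{8}$$

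and the analogous bound holds in degree $\ell+2$.

Number the teacher neurons so that $|\beta_j|\ge P^{10}\varepsilon$ exactly for $j\le s$. For $I\subset\{1,\dots,H\}$ with $|I|=s$, let $G_I$ be the degree-$k$ Gram determinant of $(\omega_i)_{i\in I}$, and put

$$A_I=\prod_{i\in I}|\alpha_i|,\qquad A_*=\prod_{j\le s}|\beta_j|.$$

Empty products equal 1. Lemmas 5.2 and 5.4 are trivial when $s=0$.

### 5.1 Selecting the leaders

**Lemma 5.2.** *At each point of $\mathcal E$ there is a set $I$ of size $s$ such that*

$$|\alpha_i|\ge\varepsilon\ \text{ for all }i\in I,\qquad A_IG_I^2\ge P^{-6s}A_*. \tag{9}$$

*Proof.* Cayley's first hyperdeterminant of a tensor $S\in(\mathbb R^s)^{\otimes4}$ is

$$\operatorname{Det}S=\frac1{s!}\sum_{\pi_1,\dots,\pi_4\in\mathfrak S_s}\operatorname{sgn}(\pi_1\pi_2\pi_3\pi_4)\prod_{j=1}^sS_{\pi_1(j)\pi_2(j)\pi_3(j)\pi_4(j)} .$$

Equivalently, one may fix $\pi_1=\mathrm{id}$ and drop the factor $1/s!$. Expanding the product gives a Cauchy–Binet formula (see [5]):

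$$\operatorname{Det}\Big(\sum_it_i\,y_i^{\otimes4}\Big)=\sum_{|I|=s}\Big(\prod_{i\in I}t_i\Big)\det\big((y_i)_{i\in I}\big)^4 . \tag{10}$$

Since $|u_j|\le1$, the Gram matrix of the $\hat u_j^{\otimes k}$ also has eigenvalues at least $1/\kappa$. So there is a linear map $W:(\mathbb R^d)^{\otimes k}\to\mathbb R^s$ of norm at most $\sqrt\kappa$ that sends $\hat u_j^{\otimes k}$ to $e_j$ for $j\le s$ and to $0$ for $j>s$.

A uniformly random unit vector $\zeta$ satisfies $\mathbb P(|\zeta\cdot\hat u_j|\le t)\le t\sqrt d$. We can therefore fix one with $|\zeta\cdot\hat u_j|\ge(2H\sqrt d)^{-1}\ge P^{-3/2}$ for all $j$.

Delete from (8) the terms with $|\alpha_i|<\varepsilon$. This raises the error to at most $P\varepsilon$. Apply $W^{\otimes4}$ to the first $4k$ tensor factors, and contract the remaining one or two with $\zeta$. We obtain

$$S:=\sum_{i:\,|\alpha_i|\ge\varepsilon}t_i\,(W\omega_i^{\otimes k})^{\otimes4}=\sum_{j\le s}\tilde\beta_j\,e_j^{\otimes4}+E,$$

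where $|t_i|\le|\alpha_i|$, $\ |\tilde\beta_j|\ge P^{-3}|\beta_j|\ge P^7\varepsilon$, and $\|E\|\le P^3\varepsilon$.

Expand $\operatorname{Det}S$ using the right side, with $\pi_1=\mathrm{id}$. Consider the terms that take $E$ exactly at the indices $j$ in a given set of size $q$. Such a term vanishes unless all the permutations fix the other indices, so at most $(q!)^3\le s^{3q}$ of them are nonzero. Since $s\le P/2$,

$$\left|\frac{\operatorname{Det}S}{\prod_j\tilde\beta_j}-1\right|\le(1+s^3P^{-4})^s-1\le\frac12 .$$

Thus $|\operatorname{Det}S|\ge\frac12P^{-3s}A_*$. On the other hand, (10) writes $\operatorname{Det}S$ as a sum of at most $H^s$ terms. The term indexed by $I$ has absolute value at most $A_I\kappa^{2s}G_I^2$. The largest term gives (9). □

Let $\mathcal E_I$ be the part of $\mathcal E$ on which (9) holds, and let $J$ be the complement of $I$.

### 5.2 The surplus neurons

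Let $G_J^*$ be the degree-$k$ Gram determinant of the $H$ vectors $\hat u_1,\dots,\hat u_s$ and $(\omega_i)_{i\in J}$. Put

$$X_J=G_J^*\prod_{i\in J}\max\big(1,|\alpha_i|/\varepsilon\big).$$

This quantity does not depend on the leaders.

**Lemma 5.3.** *(i) On $\mathcal E_I$ we have $X_J\le P^{12H}A_I/A_*$.*

*(ii) We have $\mathbb E X_J^{-2}\le P^{CH}\varepsilon^{H-s}$.*

*Proof.* (i) Let $Y=\{i\in J:|\alpha_i|>\varepsilon\}$ and $q=s+|Y|\le H$. Regard

$$M=\sum_{j\le s}\beta_j\hat u_j^{\otimes\ell}-\sum_{i\in Y}\alpha_i\omega_i^{\otimes\ell}$$

as a $d^k\times d^{\ell-k}$ matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. It factors as $U_1\Delta U_2^T$. Here $\Delta$ is the $q\times q$ diagonal matrix of coefficients, and the columns of $U_1$ and $U_2$ are the tensor powers of orders $k$ and $\ell-k$. By the monotonicity properties of (5),

$$\sigma_1\cdots\sigma_q=|\det\Delta|\sqrt{\det(U_1^TU_1)\det(U_2^TU_2)}\ \ge\ A_*\,G_J^*\prod_{i\in Y}|\alpha_i| .$$

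By (8), $M$ differs from $\sum_{i\in I}\alpha_i\omega_i^{\otimes\ell}$ by at most $(1+H+rP^{10})\varepsilon\le P^{11}\varepsilon$. The latter matrix is a sum of $s$ matrices of rank one, so $\sigma_j\le P^{11}\varepsilon$ for $j>s$.

For $j\le s$, let $\alpha_{(j)}$ be the $j$th largest of the numbers $|\alpha_i|$, $i\in I$. Removing the $j-1$ largest summands gives $\sigma_j\le s\alpha_{(j)}+P^{11}\varepsilon\le P^{12}\alpha_{(j)}$, because $\alpha_{(j)}\ge\varepsilon$. Hence $\sigma_1\cdots\sigma_q\le P^{12H}A_I\,\varepsilon^{|Y|}$, which proves (i).

(ii) Expand $G_J^*$ by (5), placing the teacher vectors first. They contribute at least $\kappa^{-s}$. Applying Corollary 4.3 to one student vector at a time gives $\mathbb E(G_J^*)^{-2}\le P^{CH}$.

The $\alpha_i$ are independent of each other and of the directions. Since $a_i$ has density at most 1,

$$\mathbb E\min(1,\varepsilon^2/\alpha_i^2)\le\mathbb E\frac{4\varepsilon}{|c_\ell(\rho_i)|}\le\frac{4\varepsilon}{\tau}\cdot\frac d{d-\ell}\le P^C\varepsilon .$$

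Multiplying these bounds proves (ii). □

### 5.3 The volume of the leaders

**Lemma 5.4.** *Fix the neurons in $J$ arbitrarily, and let $\mathbb E_I$ be the prior expectation over those in $I$. Then*

$$\mathbb E_I\big[A_I^d\,G_I^{d+1}\,\mathbf 1_{\mathcal E}\big]\le(P^C\varepsilon)^{s(d+1)}.$$

*Proof.* Take $I=\{1,\dots,s\}$. There are fixed tensors $T,T'$ such that on $\mathcal E$,

$$\Big\|\sum_{i\le s}\alpha_i\omega_i^{\otimes\ell}-T\Big\|\le\varepsilon,\qquad\Big\|\sum_{i\le s}\alpha_i'\omega_i^{\otimes(\ell+2)}-T'\Big\|\le\varepsilon. \tag{11}$$

*Step 1: change of variables.* The ratio $c_{\ell+2}/c_\ell$ is strictly monotone, so $(a,\rho)\mapsto(\alpha,\alpha')$ is injective for $a\ne0$. Its Jacobian has absolute value

$$|a|\,c_\ell^2\,|(c_{\ell+2}/c_\ell)'|\ge|\alpha|\,\tau^2\rho^{\ell+1}.$$

Since $\ell+1\le d-1$, the pair $(\alpha_i,\alpha_i')$ has density at most $d/(\tau^2|\alpha_i|)$.

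For fixed directions, the second condition in (11) confines $(\alpha_i')_{i\le s}$ to an ellipsoid of volume at most $(2\varepsilon)^sG_I^{-1/2}\le(2\varepsilon)^sG_I^{-1}$. The expectation in the lemma is therefore at most

$$(P^C\varepsilon)^s\int A_I^{d-1}G_I^d\,d\alpha\,d\omega .$$

The integral is over the set where the first condition holds, and $d\omega$ is normalized surface measure.

Fix one of the $2^s$ sign patterns of the $\alpha_i$. Put $z_i=|\alpha_i|^{1/\ell}\omega_i$ and $\Psi(z)=\sum_i\pm z_i^{\otimes\ell}$, with these signs. In polar coordinates,

$$|\alpha_i|^{d-1}d\alpha_i\,d\omega_i=\ell\,|z_i|^{(\ell-1)d}\,dz_i/|S^{d-1}|,$$

and $|S^{d-1}|\ge d^{-d}$. It remains to prove

$$\int_{\|\Psi(z)-T\|\le\varepsilon}\ell^s\,G_I^d\prod_i|z_i|^{(\ell-1)d}\,dz\le(P^C\varepsilon)^{sd}. \tag{12}$$

*Step 2: the integrand is at most the Jacobian.* Let $\operatorname{Jac}\Psi=\det(\nabla\Psi^T\nabla\Psi)^{1/2}$, and fix a point $z$ at which the integrand is positive. With $\delta_i$ as in (5), choose unit tensors $q_i$ orthogonal to $\omega_j^{\otimes k}$ for $j<i$ and with $\langle q_i,\omega_i^{\otimes k}\rangle=\delta_i$. Holding these choices fixed, define

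$$p_i(y)=\langle q_i,y^{\otimes k}\rangle^2\,(\omega_i\cdot y)^{\ell-2k-1}.$$

Pair $\Psi$ with the $sd$ unit tensors $q_i\otimes q_i\otimes\omega_i^{\otimes(\ell-2k-1)}\otimes e_l$, for $i\le s$ and $l\le d$. This gives a map $\mathbb R^{sd}\to\mathbb R^{sd}$ whose $i$th block is $(y_1,\dots,y_s)\mapsto\sum_j\pm p_i(y_j)\,y_j$. By Hadamard's inequality, its Jacobian determinant at $z$ is at most $\operatorname{Jac}\Psi(z)$ in absolute value.

For $j<i$, the polynomial $p_i$ vanishes to second order at $z_j$. The derivative at $z$ is therefore block triangular. Since $p_i$ is homogeneous of degree $\ell-1$, Euler's identity shows that the $i$th diagonal block has determinant, up to sign,

$$\det\big(p_i(z_i)\,\mathrm{Id}+z_i\nabla p_i(z_i)^T\big)=\ell\,p_i(z_i)^d=\ell\,|z_i|^{(\ell-1)d}\,\delta_i^{2d}.$$

The product over $i$ is the integrand of (12).

*Step 3: integrating the Jacobian.* By Cauchy–Binet, $\operatorname{Jac}\Psi\le\sum_\Sigma|\det\nabla\Psi_\Sigma|$. Here $\Sigma$ runs over the at most $(d^\ell)^{sd}$ choices of $sd$ tensor coordinates. Each $\Psi_\Sigma$ is a polynomial map of degree $\ell$ that sends the domain of (12) into a cube of side $2\varepsilon$. By Bézout's theorem, every point has at most $\ell^{sd}$ preimages at which $\det\nabla\Psi_\Sigma\neq0$. The area formula now bounds (12) by $(2\varepsilon\,\ell\,d^\ell)^{sd}$. □

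### 5.4 Proof of Theorem 5.1

Put $t=A_I/A_*$. Since $G_I\le1$ and $2(d-2)\ge d+1$, (9) and Lemma 5.3(i) give, on $\mathcal E_I$,

$$t^dG_I^{d+1}\ge t^2\,(tG_I^2)^{d-2}\ge P^{-24H-6sd}\,X_J^2 .$$

Therefore, almost surely,

$$\mathbf 1_{\mathcal E_I}\le P^{CD}A_*^{-d}\cdot X_J^{-2}\cdot A_I^dG_I^{d+1}\mathbf 1_{\mathcal E}.$$

Integrate over the leaders by Lemma 5.4, and then over the other neurons by Lemma 5.3(ii). By Lemma 5.2 the sets $\mathcal E_I$ cover $\mathcal E$, and there are at most $2^H$ of them. Hence

$$\mu(\mathcal E)\le P^{CD}A_*^{-d}\,\varepsilon^{s(d+1)}\,\varepsilon^{H-s}=P^{CD}\,\varepsilon^H\prod_{j\le s}\big(\varepsilon/|\beta_j|\big)^d .$$

For $j\le s$, (7) gives $\varepsilon/|\beta_j|\le P^C\min(1,\varepsilon/|b_j|)$. For $j>s$, it gives $1\le P^C\min(1,\varepsilon/|b_j|)$. The theorem follows. □

## 6 Proof of the main theorems

### 6.1 The finite-sample formula

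*Proof of Theorem 1.1.* Let $\varepsilon\le1$ and $t=\varepsilon/2H$. Require $|a_j-b_j|\le t$ and $|w_j-u_j|\le\min(1,t/|b_j|)$ for $j\le r$, and $|a_i|\le t$ for $i>r$. By (2), these conditions imply $K\le\varepsilon^2$. The readout density is at least $e^{-4d}/2$ on the first $r$ intervals and at least $e^{-1}/2$ on the others. So (2) gives

$$\mu(K\le\varepsilon^2)\ge P^{-CD}\,\mathcal V(\varepsilon). \tag{13}$$

Now $-\log\mathcal V(n^{-1/2})=\Lambda(n)+O(D)$ and $e^{-F(n)}\ge e^{-1}\mu(K\le1/n)$. Thus $F(n)\le\Lambda(n)+CD\log P$.

For the other direction, note that $\mathcal V(y\varepsilon)\le\max(1,y)^D\,\mathcal V(\varepsilon)$. Theorem 5.1 gives

$$e^{-F(n)}=\int_0^\infty e^{-y}\mu(K\le y/n)\,dy\le P^{CD}\big(1+\Gamma(D/2+1)\big)\,\mathcal V(n^{-1/2}).$$

Since $D\le P^2$, this yields $F(n)\ge\Lambda(n)-CD\log P$. Appendix B deduces the estimate for $\mathcal F_n$ from the same two volume bounds. □

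### 6.2 The joint law

The next two lemmas extend the radial restriction of [14, 17] and the separated/clustered dichotomy of [14] to arbitrary dimension.

**Lemma 6.1.** *Suppose that $0<\rho_0\le1$ and that $\sum_{j>k}c_j(\rho)^2\le1/(nH)$ for all $\rho\le\rho_0$. Then*

$$F_H^0(n)\le Hd\log(1/\rho_0)+\binom{d+k}{d}\log(1+nH)+1 .$$

*Proof.* Restrict (3) to the event that all $\rho_i\le\rho_0$, which has probability $\rho_0^{Hd}$. Write $Q=Q_1+Q_2$, separating the Hermite degrees at most $k$ from the rest. Both parts are positive semidefinite. The matrix $Q_1$ has rank at most $\binom{d+k}{d}$ and norm at most $H$, and $n\operatorname{tr}Q_2\le1$. By concavity, $\log\det(\mathrm{Id}+nQ)\le\log\det(\mathrm{Id}+nQ_1)+n\operatorname{tr}Q_2$. □

**Lemma 6.2.** *Let $\mathcal A,N,k,\Phi$ be as in Section 4. Suppose that a linear contraction $L^2\to\mathbb R^{\mathcal A}$ sends $\psi_w$ to $g(w)\Phi(w)$, where $|g(w)|\ge g_0>0$ for $|w|\le1$. There is an absolute constant $C_1$ such that, if $n^{1/8}\ge(C_1k)^k/g_0$, then*

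$$F_H^0(n)\ge\tfrac1{64}\min(N,H,Hd/k)\log n-\log2 .$$

*Proof.* Let $V\subset L^2$ be a subspace of dimension at most $N/2$. Take $C_1=256C$, with $C$ from Theorem 4.1. Then

$$\mathbb P\big(\operatorname{dist}(\psi_w,V)\le n^{-1/4}\big)\le\big(256^{-k}n^{-1/8}\big)^{d/4k}\le p:=\tfrac14\,n^{-d/32k}.$$

Put $q=\lceil\min(N,H)/2\rceil$. Examine the neurons in order, keeping each one whose distance from the span of those already kept exceeds $n^{-1/4}$. Stop once $q$ have been kept.

If $q$ are kept, their principal minor gives $\det(\mathrm{Id}+nQ)\ge n^{q/2}$. Otherwise at least $H/2$ neurons were rejected while the span had dimension at most $q-1\le N/2$. Each such rejection has conditional probability at most $p$, so this case has probability at most $2^Hp^{H/2}$. By (3),

$$e^{-F_H^0(n)}\le n^{-q/4}+n^{-Hd/64k}. \qquad\square$$

*Proof of Theorem 1.2.* Put $h=H^{1/(d+1)}$, so that $h^d=H^{d/(d+1)}$. For the cosine, $c_j(\rho)^2\le\rho^{2j}/j!$.

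*Upper bound.* Lemma 6.1 with $\rho_0=1$ and $k=\lceil CL_n\rceil$ gives $F(n)\le C\binom{d+k}{d}\log n$. It remains to show that $F(n)\le Ch^d\log n$.

If $h<6$, Hadamard's inequality gives $F(n)\le\frac H2\log(1+n)$, and $H\le6h^d$. If $h\ge6$, take $k=\lfloor dh/6\rfloor\ge d$ and $\rho_0=n^{-1/(k+1)}$. The Hermite tail is then at most $n^{-2}$. Moreover $Hd/(k+1)\le6h^d$ and $\binom{d+k}{d}\le(2ek/d)^d\le h^d$. Lemma 6.1 gives the claim.

*Lower bound.* For even $k$, let $\mathcal A$ consist of the multi-indices of even degree at most $k$. Then $N\ge\frac12\binom{d+k}{d}$. The coefficient of $\psi_w$ on the multivariate Hermite polynomial of index $\mathbf j\in\mathcal A$ is $\pm e^{-|w|^2/2}w^{\mathbf j}/\sqrt{\mathbf j!}$. So Lemma 6.2 applies with $g_0=(e\,k!)^{-1/2}$ whenever $k\le c_1L_n$, for a small absolute constant $c_1$.

Let $k$ be the least even integer that is at least $\min(c_1L_n/2,\,dh)$. For $n\ge n_0$ we have $k\le c_1L_n$. Also $k\le3dh$, so $Hd/k\ge h^d/3$. Finally $\binom{d+k}{d}\ge m(c_1L_n/2)$, where in the case $k\ge dh$ we use $\binom{d+k}{d}\ge(k/d)^d$. Lemma 6.2 gives the result, and the term $\log2$ is absorbed by enlarging $n_0$. □

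### 6.3 The threshold

*Proof of Theorem 1.3.* (a) Take $k=\lceil(1+1/\eta)\log(2H)/\log d\rceil$. For $d\ge d_0$ we have $k\le d^{1/(1+\eta)}\le d/20$. Consequently

$$\binom{d+k-1}{k}\ge(d/k)^k\ge d^{k\eta/(1+\eta)}\ge2H,\qquad d^k\le d\,(2H)^{1+1/\eta}.$$

The inverse of the matrix $((u_i\cdot u_j)^k)$ has trace

$$\sum_j\operatorname{dist}\big(u_j^{\otimes k},\operatorname{span}\{u_i^{\otimes k}:i\ne j\}\big)^{-2}.$$

By Corollary 4.3, its mean is at most $H(Ck)^{2k}$. By Markov's inequality we may take $\kappa=d^{Ck}$, outside an event of probability $1/d$.

Outside a further event of probability at most $2/d+He^{-d}\le3/d$, all $|b_j|$ lie in $[1/(dH),\sqrt d]$. Then $\log P=O_\eta(\log dH)$, and $\log(1+nb_j^2)=\log n+O(\log dH)$ for all $n\ge1$. Theorem 1.1 gives (a).

(b) We first show that $\lambda\ge c\sqrt H$. Since $F\ge F_H^0$, it suffices to treat the zero target. For the cosine, let $n\to\infty$ in Theorem 1.2. For tanh, take an odd $k\in[\sqrt H,\sqrt H+2]$, and let $\mathcal A$ consist of the multi-indices of degree $k$. As $d\ge2$, we have $N>k$. The degree-$k$ Hermite tensor of $\psi_w$ is $c_k(|w|)|w|^{-k}w^{\otimes k}$. So Lemma 6.2 applies with $g_0=k^{-Bk}$ and gives the bound.

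Next we show that $F(n)\le H^{o(1)}$ for $n\le H^A$. Restrict the weights of the first $r$ student neurons to lie within $(nH)^{-2}$ of those of the teacher. By (2),

$$F(n)\le F^0_{H-r}(2n)+O\big(1+rd\log(nH)+r\max_jb_j^2\big)=F^0_{H-r}(2n)+H^{o(1)}.$$

Apply Lemma 6.1 with $\rho_0=1$. For the cosine we may take $k\asymp_A\log H/\log\log H$, and then

$$\log\binom{d+k}{d}\le k\log\big(e(1+d/k)\big)=o(\log H).$$

For tanh, the tail bound (14) allows $k\asymp_A(\log H)^2$, and then $\log\binom{d+k}{d}\le d\log(1+k)=o(\log H)$. In both cases $F(n)\le H^{o(1)}$, which proves (b). □

### 6.4 The learning coefficient

**Proposition 6.3.** *Let $\varphi$ be admissible, assume (1), and let $f_*=0$. Then for all $n\ge1$,*

$$\frac H2\Big(1-\frac{(2k)^{Ck}}{n}\Big)\le\widehat\lambda(n)\le\frac H2=\lambda .$$

*Proof.* Let $S=\min\{|a|^2+n\,a^TQa:a_H=1\}$. This is the Schur complement for the last index of $\mathrm{Id}+nQ$, so the last diagonal entry of $(\mathrm{Id}+nQ)^{-1}$ is $1/S$. Differentiating (3) and using exchangeability gives

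$$\widehat\lambda(n)=\frac H2\big(1-\mathbb E_{\rm post}S^{-1}\big),$$

where the posterior has density proportional to $\det(\mathrm{Id}+nQ)^{-1/2}$ with respect to the prior. Given $w_1,\dots,w_{H-1}$, this density is proportional to $S^{-1/2}$.

Let $\delta$ be the distance from $\psi_{w_H}$ to the span of the other neurons. Then $n\delta^2\le S\le2n$. The conditional posterior mean of $S^{-1}$ is therefore

$$\frac{\mathbb E_{w_H}S^{-3/2}}{\mathbb E_{w_H}S^{-1/2}}\le\frac{\sqrt2}{n}\,\mathbb E_{w_H}\delta^{-3}.$$

Take $\ell$ and $\tau$ as in Section 5, and $\delta_H$ as in (5). Projecting on Hermite degree $\ell$ and using the monotonicity of $\delta_H$ in the degree gives $\delta\ge\tau\rho_H^\ell\,\delta_H$. We have $\mathbb E\rho_H^{-3\ell}\le10$, and Corollary 4.3 bounds $\mathbb E\delta_H^{-3}$. Hence $\mathbb E_{w_H}\delta^{-3}\le(2k)^{Ck}$. □

## 7 Discussion

**Recap.** In these models, the relevant quantity is the Hermite degree needed to distinguish $H$ neurons. With one input, the RLCT depends on degrees of order $\sqrt H$, whose coefficients are too small to be seen at polynomial $n$. When $d\ge(\log H)^{1+\eta}$, degrees of order $1+\log H/\log d$ suffice, and their coefficients are only polynomially small. For $H=1024$, the one-input crossover in [14] is near $10^{89}$ samples. At the same width, condition (1) holds with $k=2$ once $d\ge64$.

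**Effective sectors.** The finite-dimensional sector envisaged in [14, Section 7] need not be supplied by the task or the architecture. In high dimension it is already present: the proof of Theorem 5.1 uses only two Hermite degrees. The function $\Lambda(n)$ is also an instance of the scale-dependent count suggested there. Each student neuron contributes $1/2$ to its slope in $\log n$, and teacher neuron $j$ adds $d/2$ once $nb_j^2\gg1$.

**Assumptions.** The proofs use Gaussian inputs, one hidden layer, one output, and no biases. Theorem 1.1 weakens as the teacher's hidden weights become ill-conditioned. The constants are not optimized, so the results establish a polynomial sample size but give no practical numerical threshold. For tanh, the window $d=(\log H)^{1+o(1)}$ is left open. For a nonzero teacher we control the free energy, and hence averages of $\widehat\lambda$ over long ranges of $\log n$, but not its pointwise values.

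## A Hermite coefficients of cos and tanh

We use the identity $\mathbb E[e^{itg}\,\mathrm{he}_\ell(g)]=(it)^\ell e^{-t^2/2}/\sqrt{\ell!}$.

### A.1 Cosine

For even $\ell$, we have $|c_\ell(\rho)|=\rho^\ell e^{-\rho^2/2}/\sqrt{\ell!}$ and $c_{\ell+2}/c_\ell=-\rho^2/\sqrt{(\ell+1)(\ell+2)}$. Both conditions of Definition 3.1 follow.

### A.2 Hyperbolic tangent

The classical formula $\tanh z=\int_0^\infty\sin(\xi z)/\sinh(\pi\xi/2)\,d\xi$ gives, for odd $\ell$,

$$c_\ell(\rho)=(-1)^{(\ell-1)/2}\frac{\rho^\ell}{\sqrt{\ell!}}\,Z_\ell(\rho),\qquad Z_\ell(\rho)=\int_0^\infty\frac{\xi^\ell e^{-\rho^2\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi .$$

For $\rho\le1$ the integrand is bounded below by an absolute constant on $[1,4]$, and above by $C\xi^{\ell-1}e^{-\xi}$ everywhere. So $c\le Z_\ell(\rho)\le C\,\ell!$, which gives the first condition.

Let $\xi$ be a random variable with density proportional to this integrand. Then

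$$c_{\ell+2}/c_\ell=-\mathbb E(\rho\xi)^2\big/\sqrt{(\ell+1)(\ell+2)} .$$

The variable $t=\rho\xi$ has density proportional to $t^\ell e^{-t^2/2}/\sinh(\pi t/2\rho)$. Differentiating in $\rho$ gives

$$\partial_\rho\,\mathbb E(\rho\xi)^2=\rho\operatorname{Cov}\big(\xi^2,\chi(\xi)\big),\qquad\chi(\xi)=\frac{\pi\xi}2\coth\frac{\pi\xi}2 .$$

The function $\chi$ is strictly increasing. With an independent copy $\xi'$, the covariance equals

$$\tfrac12\mathbb E\big[(\xi^2-\xi'^2)(\chi(\xi)-\chi(\xi'))\big]\ge c\,\mathbb P(1\le\xi\le2)\,\mathbb P(3\le\xi\le4)\ge c/(\ell!)^2 .$$

This gives the second condition.

Finally, tanh is bounded on the strip $|\operatorname{Im}z|\le1$, so $|\tanh^{(q)}|\le C\,q!$ on $\mathbb R$. Differentiating the Hermite series $q$ times gives $\sum_{j\ge q}\frac{j!}{(j-q)!}c_j(\rho)^2\le C(q!)^2$ for $\rho\le1$. Taking $q=\lfloor\sqrt k/2\rfloor$, we obtain

$$\sum_{j>k}c_j(\rho)^2\le C(2q^2/k)^q\le Ce^{-c\sqrt k}. \tag{14}$$

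## B The empirical free energy

We prove the second estimate of Theorem 1.1. Here $\mathbb E$ is the expectation over the data, and $\Lambda=\Lambda(n)$.

**Upper bound.** Let $\Theta_0=\{K\le1/n\}$, $\ \xi_t=y_t-f_*(x_t)$, and $\Delta_t=f_\theta(x_t)-f_*(x_t)$. Jensen's inequality gives

$$\mathcal F_n\le-\log\mu(\Theta_0)+\frac1{\mu(\Theta_0)}\int_{\Theta_0}\sum_{t\le n}(\Delta_t^2-2\xi_t\Delta_t)\,d\mu .$$

For $\theta\in\Theta_0$, the sum has mean absolute value at most $nK+\sqrt{2nK}\le3$. By (13), $\mathbb E(\mathcal F_n-\Lambda)_+\le CD\log P$.

**Lower bound.** We use the square-root likelihood argument from Bayesian consistency theory [15]. Put $U=P\log n$, so that $\Lambda\le U^3$. The set $\Theta=\{\max_i|a_i|\le U^2\}$ satisfies $\mu(\Theta^c)\le He^{-U^4}\le e^{-\Lambda}$.

Let $\mathsf h$ be the Hellinger distance between joint laws of $(x,y)$. Then

$$\mathsf h(p_\theta,p_{\theta'})^2=2\,\mathbb E_x\big(1-e^{-(f_\theta-f_{\theta'})^2/4}\big)\le\|f_\theta-f_{\theta'}\|^2 .$$

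On $\Theta$ we have $|f_\theta-f_*|\le U^3$ pointwise. Concavity of $1-e^{-t/4}$ therefore gives $\mathsf h(p_\theta,p_*)^2\ge K(\theta)/U^6$.

Partition $\Theta$ by a grid of side $n^{-1/2}U^{-4}$. There are at most $(3U^6\sqrt n)^{H(d+1)}\le e^{U^4}$ cells, and by (2) each has Hellinger diameter at most $n^{-1/2}$. Put $\delta=2U^2/\sqrt n$. Call a cell *far* if it contains a point with $\mathsf h(p_\theta,p_*)\ge2\delta$.

The cells that are not far lie in $\{K\le16U^{10}/n\}$. By Theorem 5.1, these cells and $\Theta^c$ have total prior mass at most $U^{CD}e^{-\Lambda}$. This mass is also the mean of their contribution to $\mathcal Z_n$.

Now take a far cell of positive mass, and let $Y_t$ be its contribution to $\mathcal Z_t$. The ratio $Y_{t+1}/Y_t$ equals $\bar p/p_*$ evaluated at the new sample, where $\bar p$ is a mixture over the cell determined by the earlier samples. Hellinger balls are convex, so $\mathsf h(\bar p,p_*)\ge\delta$. The conditional mean of $\sqrt{Y_{t+1}/Y_t}$ is thus $1-\frac12\mathsf h(\bar p,p_*)^2\le e^{-\delta^2/2}$. Since $Y_0\le1$, we get $\mathbb E\sqrt{Y_n}\le e^{-2U^4}$.

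Subadditivity of the square root now gives

$$\mathbb E\sqrt{\mathcal Z_n}\le U^{CD}e^{-\Lambda/2}+e^{-U^4}.$$

So $\mathbb E\,e^{(\Lambda-\mathcal F_n)/2}\le U^{CD}$, and Jensen's inequality yields $\mathbb E(\Lambda-\mathcal F_n)_+\le CD\log U$. This completes the proof of Theorem 1.1. □
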